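# A short proof of asymptotic normality in partial covariate adjusted regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial covariate adjusted regression (PCAR) concerns a linear model in which the response and some of the predictors are observed only after multiplication by unknown functions of a confounder. Şentürk and Nguyen (2009) derived the asymptotic normality of its binning estimators from a martingale central limit theorem. We give a shorter, self-contained proof. A second moment identity reduces the problem to the convergence of the weight attached to one observation, and the central limit theorem for independent, identically distributed (i.i.d.) vectors then applies. We assume bounded predictors, nonzero means for the distorted ones, an independent error with finite variance, Lipschitz distortions and a uniformly nondegenerate design. The original range for the number of bins is kept. The proof also gives joint normality and corrects a sign in the printed variance. Consistency of the variance estimators follows when the intercept is nonzero.

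### Keywords

Asymptotic linearity; Binning; Influence function; Multiplicative distortion; Varying-coefficient models

## 1 Introduction

Covariate adjusted regression (CAR) was introduced by Şentürk and Müller (2005) for measurements that share a multiplicative dependence on an observed confounder $U$. Serum protein levels, for instance, vary with body mass index and are often divided by it before analysis. CAR replaces this known divisor by an unknown function of $U$, one for each variable. Şentürk and Nguyen (2009), cited below as SN, added undistorted predictors, such as age, which may depend on $U$. Their estimators average least squares fits computed within bins of $U$. Their main theorem states that these averages are asymptotically normal.

The only earlier proof known to us is that of SN, which adapts the argument of Şentürk and Müller (2006) for CAR. It compares each fit with an unobservable fit, using uniform convergence rates and an expansion of inverse matrices. It then checks the conditions of a martingale central limit theorem twice, through expansions with six and fifteen terms, and ends with the Cramér–Wold device and the delta method.

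Our aim is to prove the theorem without these steps. The difficulty is that each error enters the estimator with a weight that depends on the other observations in its bin. These weights, however, are bounded, exchangeable and independent of the errors. The mean square cost of replacing all of them by their limits is therefore a single expectation, which vanishes by bounded convergence. No rate is needed, and what remains is an i.i.d. sum.

Sections 2 and 3 describe the model and the estimators. The results are stated in Section 4 and proved in Section 5, where the conditions are listed and compared with those of SN. Section 6 discusses two of the assumptions. The Appendix proves the two auxiliary lemmas.

The idea of comparing estimated weights with a limiting weight comes from semiparametric estimation; see Newey (1994). Closest to our use of it is Hirshberg and Wager (2021), who treat minimax weights and point out that mean square convergence, without a rate or smoothness of the limit, can suffice. Related expansions for treatment effects are given by Cattaneo and Farrell (2011) for subclassification, and by Lin and Han (2022) and Han and Ding (2026) for imputation. For the undistorted predictors, our influence function has the form found by Graham and Pinto (2018) for average regression slopes. Cui et al. (2009) and Delaigle, Hall and Zhou (2016) study multiplicative distortion with different estimators. None of these results is used in the proofs below.

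## 2 Partial covariate adjusted regression models

The latent regression is

$$Y=\gamma_0+\sum_{r=1}^p\gamma_rX_r+\sum_{s=1}^q\delta_sZ_s+e=\chi^{\mathrm T}\alpha+e, \tag{1}$$

where $\chi=(1,X_1,\dots,X_p,Z_1,\dots,Z_q)^{\mathrm T}$ and $\alpha=(\gamma_0,\dots,\gamma_p,\delta_1,\dots,\delta_q)^{\mathrm T}$. Coordinates are numbered $k=0,\dots,p+q$, and $[v]_k$ is the $k$th coordinate of a vector $v$.

The response is distorted by $\psi(U)$ and the predictor $X_r$ by $\phi_r(U)$. To treat all coordinates together, put $\phi_k\equiv1$ for $k=0$ and for $k>p$, and let $D(u)=\operatorname{diag}\{\phi_0(u),\dots,\phi_{p+q}(u)\}$. One observes $U$,

$$\tilde Y=\psi(U)Y\qquad\text{and}\qquad\tilde\chi=D(U)\chi .$$

Multiplying (1) by $\psi(U)$ gives the varying coefficient model

$$\tilde Y=\tilde\chi^{\mathrm T}\theta(U)+\epsilon,\qquad [\theta(u)]_k=\alpha_k\frac{\psi(u)}{\phi_k(u)},\qquad \epsilon=\psi(U)e. \tag{2}$$

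The sample arises from i.i.d. copies $(U_i,\chi_i,e_i)$, $i=1,\dots,n$, of $(U,\chi,e)$. We call $\{(U_i,\chi_i)\}_{i=1}^n$ the *design*.

## 3 Estimation procedure

Partition the range $[a,b]$ of $U$ into intervals $B_1,\dots,B_m$ of equal length. Let $L_j$ count the observations in $B_j$, and let $j(i)$ be the index of the bin containing $U_i$. Write

$$\langle g\rangle_j=\frac1{L_j}\sum_{i:\,U_i\in B_j}g_i$$

for the bin average of a variable $g$, taken to be zero in an empty bin. The least squares fit in $B_j$ is

$$\hat\theta_j=\tilde\Theta_j^{-1}\langle\tilde\chi\tilde Y\rangle_j,\qquad\tilde\Theta_j=\langle\tilde\chi\tilde\chi^{\mathrm T}\rangle_j .$$

Put $V_k=X_k$ for $1\le k\le p$ and $V_k=1$ otherwise. Then $W_k=\phi_k(U)V_k$ is observable, being either the distorted predictor $\tilde X_k$ or $1$. The three estimators $\hat\gamma_{n0}$, $\hat\gamma_{nr}$ and $\hat\delta_{ns}$ in equation (8) of SN are all given by

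$$\hat\alpha_k=\frac1{n\bar W_k}\sum_{i=1}^nW_{ki}[\hat\theta_{j(i)}]_k,\qquad\bar W_k=\frac1n\sum_{i=1}^nW_{ki}. \tag{3}$$

This is a linear function of the responses. Indeed, summing bin by bin shows that for any variable $y$,

$$\sum_{i=1}^nW_{ki}\big[\tilde\Theta_{j(i)}^{-1}\langle\tilde\chi y\rangle_{j(i)}\big]_k=\sum_{i=1}^nh_{nki}\,y_i,\qquad\text{where}\quad h_{nki}=\langle W_k\rangle_{j(i)}\big[\tilde\Theta_{j(i)}^{-1}\tilde\chi_i\big]_k . \tag{4}$$

## 4 Asymptotic properties

We impose the rate conditions of SN on $m=m(n)$:

$$m/\sqrt n\to\infty,\qquad n/(m\log n)\to\infty. \tag{5}$$

Let $E_n$ be their event that all bins have well-conditioned design matrices; its definition is recalled in the Appendix. Wherever an estimator is undefined, it may be given an arbitrary value.

Put $\mu_k=E(V_k)$ and $\Gamma(U)=E(\chi\chi^{\mathrm T}\mid U)$, and define the random vector $\xi$ by

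$$[\xi]_k=\frac{\alpha_kV_k}{\mu_k}\{\psi(U)-\phi_k(U)\}+\big[\Gamma(U)^{-1}\chi\big]_k\,\epsilon . \tag{6}$$

Let $\mathcal M_k=[\Gamma(U)^{-1}\chi]_k^2$, which is $\mathcal M_{k+1,k+1}$ in the notation of SN.

### Theorem 1

*Assume (5) and conditions (C1)–(C5) of Section 5. Then $\operatorname{pr}(E_n)\to1$ and*

$$\sqrt n(\hat\alpha-\alpha)=\frac1{\sqrt n}\sum_{i=1}^n\xi_i+o_p(1)\xrightarrow{\mathcal D}\mathbb N\{0,E(\xi\xi^{\mathrm T})\}.$$

*In particular, $\sqrt n(\hat\alpha_k-\alpha_k)\xrightarrow{\mathcal D}\mathbb N(0,\sigma_k^2)$ for $0\le k\le p+q$, where*

$$\sigma_k^2=\frac{\alpha_k^2E(V_k^2)}{\mu_k^2}\,E\big[\{\psi(U)-\phi_k(U)\}^2\big]+\sigma^2E\{\psi^2(U)\mathcal M_k\}. \tag{7}$$

**Remark.** For $k=0$ and $k>p$, the first term of (7) is $\alpha_k^2\operatorname{var}\{\psi(U)\}$, which gives the variances $\sigma_{\gamma0}^2$ and $\sigma_{\delta s}^2$ of SN. For $k=r\in\{1,\dots,p\}$, write $m_{r,l}=E(X_r^l)$, $\lambda_\psi=E\{\psi^2(U)\}$ and $\lambda_{\psi\phi_r}=E\{\psi(U)\phi_r(U)\}$. The first term then expands to

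$$\frac{\gamma_r^2}{m_{r,1}^2}\Big\{(\lambda_\psi m_{r,2}-m_{r,1}^2)-2(\lambda_{\psi\phi_r}m_{r,2}-m_{r,1}^2)+\operatorname{var}(\tilde X_r)\Big\}.$$

This gives their $\sigma_{\gamma r}^2$, except that their manuscript has a minus sign before $\operatorname{var}(\tilde X_r)$. That sign is a misprint. It would make the variance negative when $\psi=\phi_r\equiv1$, $\gamma_r\ne0$ and $\sigma$ is small, and their variance estimator carries the plus sign.

For variance estimation, let $\hat\epsilon_i=\tilde Y_i-\tilde\chi_i^{\mathrm T}\hat\theta_{j(i)}$ and $\hat\beta_i=[\hat\theta_{j(i)}]_0$. Apart from an $O_p(1/n)$ term due to a divisor $n-1$, the estimators proposed by SN are

$$\hat\sigma_k^2=\frac1{\bar W_k^2}\left\{\frac1n\sum_iW_{ki}^2\big([\hat\theta_{j(i)}]_k-\hat\alpha_k\big)^2+\Big(\frac1n\sum_i\hat\epsilon_i^2\Big)\frac{\sum_i\hat\beta_i^2h_{nki}^2}{\sum_i\hat\beta_i^2}\right\}. \tag{8}$$

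### Theorem 2

*If the assumptions of Theorem 1 hold and $\gamma_0\ne0$, then $\hat\sigma_k^2\xrightarrow{p}\sigma_k^2$ for $0\le k\le p+q$.*

SN do not state the restriction $\gamma_0\neq0$, but their proof divides by a quantity tending to $\gamma_0^2\lambda_\psi$. Section 6 shows that the restriction cannot be dropped. It plays no part in Theorem 1.

## 5 Proofs of the main results

We use the following conditions.

- (C1) $U$ takes values in $[a,b]$ and has a density $f\ge c_1>0$ there.
- (C2) The error $e$ is independent of $(U,\chi)$, with mean zero and variance $\sigma^2<\infty$. Each $X_r$ is independent of $U$.
- (C3) The vector $\chi$ is bounded, and $E(X_r)\ne0$ for each $r$.
- (C4) The functions $\psi$ and $\phi_r$ are Lipschitz on $[a,b]$, with $\phi_r>0$ and $E\psi(U)=E\phi_r(U)=1$.
- (C5) For some constant $\rho>0$, the matrices $G_j=E(\chi\chi^{\mathrm T}\mid U\in B_j)$ satisfy $\det G_j\ge\rho$ for all $j$ and $n$.

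These follow from the assumptions of SN. In (C2), the mutual independence assumed in their Section 2 is read as joint independence, since pairwise independence would not give consistency (Section 6). Their (C5) places the constant lower bound $\rho$ on $\det\Gamma_{nj}$, where $\Gamma_{nj}=E(\langle\chi\chi^{\mathrm T}\rangle_j\mid\langle U\rangle_j)$ for a nonempty bin. Since $G_j=E(\Gamma_{nj}\mid L_j>0)$ and $\log\det$ is concave on positive definite matrices, Jensen's inequality gives our (C5) with the same $\rho$.

We do not need their (C6) or (C7), the upper bound and smoothness of $f$, or second derivatives of the distortions.

Throughout, $O(\cdot)$ denotes a bound whose constant is nonrandom and free of $n$, $i$ and $j$. The Appendix supplies two facts. First, for bounded $g$, the average $\langle g\rangle_{j(1)}$ tends in probability to $E(g_1\mid U_1)$ (Lemma 1). Second, $\Gamma(U)^{-1}$ is bounded, $\tilde\Theta_j^{-1}=O(1)$ on $E_n$, and $\operatorname{pr}(E_n)\to1$ (Lemma 2).

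### Proof of Theorem 1

Fix $k$ and omit it from $V_k$, $W_k$, $\mu_k$ and $h_{nki}$. On $E_n$, model (2) gives, for every $u\in B_j$,

$$\begin{aligned}\hat\theta_j-\theta(u)&=\tilde\Theta_j^{-1}\langle\tilde\chi\epsilon\rangle_j+\tilde\Theta_j^{-1}\big\langle\tilde\chi\tilde\chi^{\mathrm T}\{\theta(U)-\theta(u)\}\big\rangle_j\\&=\tilde\Theta_j^{-1}\langle\tilde\chi\epsilon\rangle_j+O(1/m),\end{aligned} \tag{9}$$

because $\theta$ is Lipschitz and $\tilde\Theta_j^{-1}$ and $\tilde\chi$ are bounded. Insert (9), with $u=U_i$, into the $i$th term of (3). Using (4) and the identity $W\{[\theta(U)]_k-\alpha_k\}=\alpha_kV\{\psi(U)-\phi_k(U)\}$, we obtain on $E_n$

$$\bar W\sqrt n(\hat\alpha_k-\alpha_k)=\frac1{\sqrt n}\sum_{i=1}^n\Big(\alpha_kV_i\{\psi(U_i)-\phi_k(U_i)\}+h_{ni}\epsilon_i\Big)+O\Big(\frac{\sqrt n}m\Big). \tag{10}$$

Set $h_{ni}=0$ off $E_n$, and let $h_i=\mu[\Gamma(U_i)^{-1}\chi_i]_k$. By Lemma 1 and the independence of $V$ and $U$,

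$$\langle W\rangle_{j(1)}\xrightarrow{p}\mu\phi_k(U_1),\qquad\tilde\Theta_{j(1)}\xrightarrow{p}D(U_1)\Gamma(U_1)D(U_1).$$

The limiting matrix is invertible and $\operatorname{pr}(E_n)\to1$, so

$$h_{n1}\xrightarrow{p}\mu\phi_k(U_1)\big[D(U_1)^{-1}\Gamma(U_1)^{-1}\chi_1\big]_k=h_1 .$$

Both $h_{n1}$ and $h_1$ are $O(1)$. Hence $E(h_{n1}-h_1)^2\to0$ by bounded convergence.

The weights are functions of the design, and permuting the observations permutes them. Given the design, the $\epsilon_i$ are independent with mean zero and variance $\sigma^2\psi^2(U_i)$. In the following square, therefore, the cross terms have mean zero and the diagonal terms have equal means:

$$E\left[\Big\{\frac1{\sqrt n}\sum_{i=1}^n(h_{ni}-h_i)\epsilon_i\Big\}^2\right]=\sigma^2E\{\psi^2(U_1)(h_{n1}-h_1)^2\}\to0. \tag{11}$$

Thus $h_{ni}$ may be replaced by $h_i$ in (10) at a cost of $o_p(1)$. The $i$th summand then equals $\mu[\xi_i]_k$, and (5) gives

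$$\bar W\sqrt n(\hat\alpha_k-\alpha_k)=\frac{\mu}{\sqrt n}\sum_{i=1}^n[\xi_i]_k+o_p(1).$$

By (C2) and (C4), the two terms in (6) are centered and uncorrelated, so $[\xi]_k$ has mean zero and the finite variance (7). Also $\bar W\xrightarrow{p}E(W)=\mu\ne0$. The expansion holds for every $k$, so the central limit theorem for the i.i.d. vectors $\xi_i$ and Slutsky's theorem finish the proof. ∎

### Proof of Theorem 2

Write $v_i\approx v_i'$ if $n^{-1}\sum_i\|v_i-v_i'\|^2\xrightarrow{p}0$. The preceding proof gives $h_{ni}\approx h_i$. On $E_n$, the conditional mean square of $\langle\tilde\chi\epsilon\rangle_j$ given the design is $O(1/L_j)$. Hence (9) yields

$$\frac1n\sum_i\|\hat\theta_{j(i)}-\theta(U_i)\|^2=O_p(m/n+m^{-2})=o_p(1).$$

Since $W_i$, $\tilde\chi_i$, $\psi$ and $h_{ni}$ are bounded and $\hat\alpha_k$ is consistent,

$$\begin{gathered}W_i\big([\hat\theta_{j(i)}]_k-\hat\alpha_k\big)\approx\alpha_kV_i\{\psi(U_i)-\phi_k(U_i)\},\qquad\hat\epsilon_i\approx\epsilon_i,\\ \hat\beta_i\approx\gamma_0\psi(U_i),\qquad\hat\beta_ih_{ni}\approx\gamma_0\psi(U_i)h_i .\end{gathered} \tag{12}$$

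By the triangle inequality and the law of large numbers, the empirical mean square of each left side tends to the second moment of the right side. The first term of (8) thus tends to the first term of (7). As $\gamma_0^2\lambda_\psi>0$, the second tends to

$$\frac{\sigma^2\lambda_\psi}{\mu^2}\cdot\frac{\gamma_0^2E\{\psi^2(U_1)h_1^2\}}{\gamma_0^2\lambda_\psi}=\sigma^2E\{\psi^2(U)\mathcal M_k\}.\qquad∎$$

## 6 Discussion

Two steps account for the simplification. Centering at $\alpha_k$ before expanding gives the single formula (10) for all coefficients, so the numerator and denominator of the estimator need no joint analysis. Identity (11) then removes the dependence between the summands. It involves only the variance of the errors and the weight of one observation, which is why higher moments, uniform rates and continuity of $\Gamma$ are unnecessary.

We close with two examples that explain how the assumptions were stated. Both have $p=0$, $q=1$ and $\alpha=0$, and neither is needed for the proofs.

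*Pairwise independence is not enough in (C2).* Let $U$ be uniform on $[-1,1]$ and $\psi(u)=1+u/2$. Let $S=\pm1$ satisfy $E(S\mid U)=U$, let $e=\pm1$ be symmetric and independent of $(U,S)$, and put $Z_1=Se$. Then $e$ is independent of $U$ and of $Z_1$ separately, and $G_j$ is the identity matrix. Since $Z_1\tilde Y=S\psi(U)$, Lemma 1(a) gives

$$\hat\alpha_1=\frac1n\sum_iS_i\psi(U_i)+o_p(1)\xrightarrow{p}\frac16\ne\alpha_1 .$$

*Theorem 2 can fail when $\gamma_0=0$.* Let $\psi\equiv1$ and $f(u)=u+1/2$ on $[0,1]$. Take $U$, $S$ and $e$ independent, with $S$ uniform on $[-\sqrt3,\sqrt3]$ and $e$ standard normal, and put $Z_1=S/\sqrt{f(U)}$. Then $\Gamma=\operatorname{diag}(1,1/f)$ and $\sigma_1^2=\int f^2=13/12$.

By Lemma 1(a), $\tilde\Theta_j^{-1}=\operatorname{diag}\{1,f(j/m)\}+o_p(1)$ uniformly in $j$. On $E_n$ we have $\langle h_{n1\cdot}^2\rangle_j=(\tilde\Theta_j^{-1})_{11}$, where $h_{n1\cdot}$ denotes the weights (4) for $k=1$. Also $L_j[\hat\theta_j]_0^2=(\tilde\Theta_j^{-1})_{00}N_j^2$, with the $N_j$ independent standard normal given the design. Relations (12) remain valid for $\gamma_0=0$, so

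$$\hat\sigma_1^2=\frac{\sum_jf(j/m)N_j^2}{\sum_jN_j^2}+o_p(1)\xrightarrow{p}\int_0^1f(u)\,du=1\ne\sigma_1^2 .$$

## Appendix

Let $\Theta_j=\langle\chi\chi^{\mathrm T}\rangle_j$ and $U_j^*=\langle U\rangle_j$. The event used by SN is

$$E_n=\big\{L_j>p+q,\ \det\Theta_j>\zeta\text{ and }\det\tilde\Theta_j>\zeta\text{ for all }j\big\},\qquad\zeta=\frac\rho2\min\Big\{1,\min_{j,r}\phi_r^{2p}(U_j^*)\Big\}.$$

It depends only on the design and is unchanged by permuting the observations.

### Lemma 1

*Assume (C1) and (5). Let $g$ be a bounded real function of $(U,\chi)$, and put $\nu_j=E(g\mid U\in B_j)$.*

*(a) For each $t>0$, with probability tending to one, no bin is empty and $\max_j|\langle g\rangle_j-\nu_j|<t$.*

*(b) Almost surely $\nu_{j(1)}\to E(g_1\mid U_1)$. Consequently $\langle g\rangle_{j(1)}\xrightarrow{p}E(g_1\mid U_1)$.*

### Proof

For (a) we use the exponential method of Chernoff (1952). We may assume $|g|\le1/4$ and $t\le1/2$. Let $\pi_j=\operatorname{pr}(U\in B_j)\ge c_1(b-a)/m$. Fix $j$ and a sign, and put

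$$T_i=1\{U_i\in B_j\}\,\{\pm(g_i-\nu_j)-t\}.$$

Then $|T_i|\le1$, $E(T_i)=-t\pi_j$ and $E(T_i^2)\le\pi_j$. Markov's inequality and the bound $\exp(x)\le1+x+x^2$ for $|x|\le1$ give

$$\operatorname{pr}\Big(\sum_iT_i\ge0\Big)\le\{E\exp(tT_1/2)\}^n\le(1-t^2\pi_j/4)^n\le\exp(-nt^2\pi_j/4).$$

If $B_j$ is empty or $|\langle g\rangle_j-\nu_j|\ge t$, then $\sum_iT_i\ge0$ for one of the two signs. The probability that this happens for some $j$ is at most $2m\exp\{-c_1(b-a)t^2n/(4m)\}$, which tends to zero by (5).

For (b), write

$$\nu_j=\int_{B_j}E(g\mid U=u)f(u)\,du\Big/\int_{B_j}f(u)\,du.$$

Lebesgue's differentiation theorem states that, for integrable $F$ and almost every $u$, the average of $F$ over an interval containing $u$ tends to $F(u)$ as the length of the interval tends to zero (Folland, 1999, Theorem 3.21). Applying it to the numerator and the denominator proves the first claim. The second follows from (a). ∎

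### Lemma 2

*Under the assumptions of Theorem 1, $\Gamma(U)^{-1}$ is almost surely bounded by a constant, $\tilde\Theta_j^{-1}=O(1)$ on $E_n$, and $\operatorname{pr}(E_n)\to1$.*

### Proof

By (C5) and Lemma 1(b), applied entrywise, $\det\Gamma(U)\ge\rho$ almost surely. The $\phi_r$ are continuous and positive on $[a,b]$, so $\zeta$ is bounded below by a positive constant. Since $\Gamma(U)$ and $\tilde\Theta_j$ have bounded entries, Cramer's rule gives the first two claims.

The determinant is Lipschitz on bounded sets. Thus (C5) and Lemma 1(a) imply that $\min_j\det\Theta_j\ge3\rho/4$ with probability tending to one. On this event each $\Theta_j$ has rank $p+q+1$, which forces $L_j>p+q$. Moreover, (C3) and (C4) give $\tilde\Theta_j=D(U_j^*)\{\Theta_j+O(1/m)\}D(U_j^*)$. For large $n$ it follows that

$$\det\tilde\Theta_j=\{\det\Theta_j+O(1/m)\}\prod_{r=1}^p\phi_r^2(U_j^*)>\frac\rho2\prod_{r=1}^p\phi_r^2(U_j^*)\ge\zeta$$

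for all $j$, so $E_n$ occurs. ∎
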